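# The Price of Arbitrary Dependence in Off-policy Confidence Intervals: A Bell Inequality for Bellman Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) infers the value of a policy from transitions logged under other policies. Feng, Tang, Zhang and Liu (2021) give non-asymptotic confidence intervals for this value that stay correct however each state-action pair was chosen from the past. This work asks what such a guarantee costs when the data happen to be i.i.d. The cost can be unbounded. We construct families of problems with a one-dimensional class of Q-functions and a bounded density ratio. On them, an interval valid for all non-adaptive data has length $O(n^{-1/2})$, while every interval valid for adaptive data is vacuous in the worst case. The gap lasts for $\Omega(\sqrt d)$ samples in a family built from linear maps on $\mathbb R^d$, and for every sample size on a countable state space. The short interval rests on a Bell inequality for pairs of Bellman residuals, which can refute a Q-function whose residuals cannot be predicted. With $K$ state-action pairs, we determine the worst-case cost up to constants: $n$ samples become $\Theta(n^2\log K)$ once $K$ exceeds a fixed power of $n$.

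## 1 Introduction

When OPE informs a costly decision, one wants a confidence interval, and the interval is only as credible as its assumptions on how the log was collected. Many constructions assume independent transitions (e.g., Dai et al., 2020). Feng et al. (2021) assume much less: the logger may choose each state-action pair from the history in any way. They prove correctness under this assumption and study length on well-behaved data.

In their analysis the weak assumption appears to be free, since a martingale inequality simply replaces a bound for independent sums. Is this always so? Suppose the log is in fact i.i.d., and an analyst who assumes this can report a short interval. *Can an analyst who makes only the weak assumption report one too?*

We show that the answer is no, whatever method the second analyst uses. Table 1 summarizes the results.

| State space | Valid for non-adaptive data | Valid for adaptive data |
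|---|---|---|
| Euclidean, dimension $O(d)$ | $O(1)$ | $\Omega(\sqrt d)$ |
| Countably infinite | $O(1)$ | $\infty$ |
| $K\ge n^{C}$ states | $n$ | $\Theta(n^2\log K)$ in the worst case |

*Table 1: Number of i.i.d. transitions needed to reach a fixed nontrivial length on our families of problems.*

Two ideas produce the gap. First, two independent transitions can show that their Bellman residuals are not noise, although no state is visited twice and the residuals cannot be predicted. Second, an adaptive logger can forge this evidence by hiding past outcomes in its choice of states, in such a way that the log still looks i.i.d.

Feng et al. close by asking whether information outside the empirical Bellman operator can tighten OPE bounds. For intervals computable from independent data, our examples give a positive answer: every valid interval that sees only the visited states and the residuals is also vacuous on them.

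**Outline.** Section 2 sets up the problem and Section 3 reviews related work. Section 4 presents the Bell inequality and the resulting interval. Section 5 gives the separations and shows that the finite one is optimal. The longer proofs are in the Appendix.

## 2 Background, Data Assumptions, Problem Setting

Let $\mathcal X$ be the state-action space; all spaces are standard Borel. At $x\in\mathcal X$, an unknown kernel $P(\cdot\mid x)$ produces $y=(r,s')$, a reward in $[-1,1]$ and a next state. The target policy $\pi$, the discount $\gamma\in(0,1)$ and the initial state-action law $D_{\pi,0}$ are known. For a transition $z=(x,y)$, the empirical Bellman residual is
$$\hat Rq(z)=q(x)-r-\gamma\,\mathbb E_{a'\sim\pi(\cdot\mid s')}\,q(s',a').$$
The Q-function $q_P$ is the unique bounded $q$ with $\mathbb E[\hat Rq\mid x]=0$ for all $x$, and the value is $J_P=\mathbb E_{D_{\pi,0}}[q_P]$. The analyst knows a class $\mathcal Q$ containing $q_P$ and observes a log $\hat D_n=(z_1,\dots,z_n)$.

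**Assumption 2.1 (Adaptive data; Feng et al., 2021).** Given $x_i$ and $z_1,\dots,z_{i-1}$, the outcome $y_i$ has law $P(\cdot\mid x_i)$.

**Assumption 2.2 (Non-adaptive data).** Given $x_1,\dots,x_n$, the outcomes $y_i$ are independent with laws $P(\cdot\mid x_i)$.

I.i.d. data from $\mu\times P$, for any law $\mu$ on $\mathcal X$, satisfy Assumption 2.2, which in turn implies Assumption 2.1.

Fix $\delta\in(0,1/10]$. A possibly randomized interval is *adaptively valid* if it contains $J_P$ with probability at least $1-\delta$ for every $P$ with $q_P\in\mathcal Q$ and every data law satisfying Assumption 2.1. *Non-adaptively valid* and *i.i.d.-valid* are defined likewise. An interval is *residual-based* if it uses each transition only through $x_i$ and $(\hat Rq(z_i))_{q\in\mathcal Q}$.

**Goal.** An *instance* is a pair $(\mu,P)$ with $q_P\in\mathcal Q$. Fix a family $\mathcal I$ of instances and $\varepsilon>0$. Let $n_{\rm ad}$ be the least sample size at which some adaptively valid interval has length at most $\varepsilon$ with probability at least $1-\delta$, on i.i.d. data from every instance in $\mathcal I$. Define $n_{\rm na}$ and $n_{\rm iid}$ likewise, so that
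$$n_{\rm iid}\le n_{\rm na}\le n_{\rm ad}.$$
We ask how far apart these can be. The data are the same in all three cases, and only the coverage guarantee differs.

**Notation.** The letters $c,C$ denote positive absolute constants, and TV denotes total variation distance.

## 3 Related Work

**Intervals from Bellman Residuals.** Jiang and Huang (2020), Feng et al. (2021) and Zanette and Wainwright (2022) rule out a Q-function by correlating its residuals with a weight function. Such auxiliary functions are the standard way around the double sampling problem (Baird, 1995; Antos et al., 2008). Recent dimension-free bounds also use weighted residuals (Amortila et al., 2026; Li and Jiang, 2026). Amortila et al. note that their dimension-free argument needs non-adaptive data. Foster et al. (2022) show that realizability and a bounded density ratio do not suffice for sample-efficient offline reinforcement learning. Our MDP borrows their idea of a planted subset of states.

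**Lower Bounds for Adaptive Data.** Lattimore (2023), Lin et al. (2023) and Madhow et al. (2023) show that estimation can be harder when the data really are adaptive. Closer to our question, Zhou et al. (2026) study the estimation of an adaptive sampler's average probabilities, where worst-case optimality can conflict with i.i.d. consistency. They make a walk on a randomly labelled tree look independent, and our logger uses the same device.

**Adaptive and Oblivious Adversaries.** The closest quantitative result concerns adversaries who corrupt a sample. Blanc and Valiant (2025) show that subsampling removes their adaptivity using $O(n^4\log^2K)$ samples. They prove lower bounds of $\tilde\Omega(n^2)$ for all methods and $\tilde\Omega(n\log K)$ for subsampling. Lechner et al. (2025) give a separation on infinite domains. Our logger corrupts nothing, so these results do not apply here. Our upper bound uses the same subsampling filter, with an entropy argument in the style of Raghavendra and Tan (2012) and Brandão and Harrow (2013). Our lower bound matches it and holds for all methods.

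**Refutation and Bell Tests.** When the null hypothesis says that labels are fair coins, refuting it implies weakly predicting them (Vadhan, 2017; Kothari and Livni, 2018). We show that this implication fails for the Bellman equation, which leaves the rest of the outcome unconstrained. Theorem 4.2 adapts the inequality of Clauser et al. (1969). Our parity example realizes the box of Popescu and Rohrlich (1994) for all pairs of inputs at once, using a random matrix as in Blom's (1984) key distribution scheme. Memory across trials does not invalidate a physical Bell test (Gill, 2003). Here the two parties are two records of one log, so memory lets them communicate.

## 4 A Bell Inequality for Bellman Residuals

A nonzero residual may be an error in $q$, or it may be noise. If it is noise, the opposite sign was also possible at the same $x$. We look for a property of pairs of transitions that cannot hold for all four combinations of signs.

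**Definition 4.1.** A measurable function $W_q(z,\bar z)\in\{0,1\}$ is a *witness* for $q$ if the following holds. Suppose $z^+,z^-$ start from a common $x$, and $\bar z^+,\bar z^-$ start from a common $\bar x$. Suppose $\hat Rq$ is positive at $z^+,\bar z^+$ and negative at $z^-,\bar z^-$. Then at least one of the four values $W_q(z^\sigma,\bar z^\tau)$, $\sigma,\tau\in\{+,-\}$, is zero.

**Theorem 4.2.** Let $W$ be a witness for $q_P$. Let $z,\bar z$ be independent transitions of $P$ from fixed $x,\bar x$, with residuals $e=\hat Rq_P(z)$ and $\bar e=\hat Rq_P(\bar z)$. Then
$$\mathbb E\big[|e\bar e|\,W(z,\bar z)\big]\le\tfrac34\,\mathbb E|e\bar e|. \tag{1}$$

*Proof.* Since $\mathbb Ee=0$, its positive and negative parts $e^\pm$ have a common mean $a$. Define $\bar a$ likewise. If $a\bar a=0$, both sides vanish. Otherwise $P^\pm(dy)=e^\pm P(dy\mid x)/a$ are probability laws, as are the corresponding $\bar P^\pm$. Draw $z^\pm,\bar z^\pm$ independently from these four laws. Then
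$$\mathbb E\big[|e\bar e|W\big]=a\bar a\;\mathbb E\sum_{\sigma,\tau}W(z^\sigma,\bar z^\tau)\le3a\bar a,\qquad \mathbb E|e\bar e|=4a\bar a.\qquad\square$$

To obtain an interval, suppose $|\hat Rq|\le\rho$ for all $q\in\mathcal Q$, and fix a witness for each $q$. Let $\mathcal M$ be a set of disjoint pairs of indices, chosen as a function of $x_1,\dots,x_n$. Define
$$B(q;\hat D_n)=\prod_{(i,i')\in\mathcal M}\Big(1+\frac{|\hat Rq(z_i)\,\hat Rq(z_{i'})|}{3\rho^2}\,\big(4W_q(z_i,z_{i'})-3\big)\Big).$$
This statistic takes the place of the kernel Bellman loss in the primal bound of Feng et al.:
$$\hat J^+=\sup_{q\in\mathcal Q}\big\{\mathbb E_{D_{\pi,0}}[q]\ :\ B(q;\hat D_n)<1/\delta\big\}. \tag{2}$$
Define $\hat J^-$ by the infimum. If no $q$ is feasible, set both endpoints to zero.

**Proposition 4.3.** The interval $[\hat J^-,\hat J^+]$ is non-adaptively valid.

*Proof.* Given $x_1,\dots,x_n$, the factors of $B(q_P;\hat D_n)$ are independent and nonnegative. By (1), each has mean at most one. Apply Markov's inequality. $\square$

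Validity does not require the environment to satisfy the witness. A poorly chosen witness only makes the interval long.

## 5 Non-Adaptive versus Adaptive Confidence Bounds

### 5.1 Answers That Can Be Checked but Not Predicted

**Definition 5.1.** A *device* consists of a space $U$ of questions with a law $\nu$, a space $V$ of answers with a bit $b:V\to\{0,1\}$, a random secret map $\phi:U\to V$, and a check that either passes or fails on two *cards* $(u,v),(\bar u,\bar v)$. We require two properties.

- **Soundness.** For any questions $u,\bar u$ and answers with $b(v^i)=b(\bar v^i)=i$, the check fails on at least one of the four pairs $(u,v^i),(\bar u,\bar v^{i'})$, $i,i'\in\{0,1\}$.
- **Completeness.** For every secret, $b(\phi(u))$ is a fair bit under $u\sim\nu$, and the check passes on $(u,\phi(u)),(\bar u,\phi(\bar u))$ for $\nu\times\nu$-almost every pair.

A random sequence of cards is *fair* if, given the earlier cards, $(u_t,b(v_t))$ has law $\nu\times\mathrm{Bernoulli}(1/2)$. The device is *$(k,\eta)$-fair* if the cards $(u_t,\phi(u_t))_{t\le k}$, with a random secret and i.i.d. questions, are within TV distance $\eta$ of a fair sequence. We write $\kappa$ for the probability that two independent questions coincide.

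**The linear device.** Let $\nu=N(0,I_d)$ and $\beta\sim N(0,I_d/d)$, excluding $\beta=0$. Let $S$ be an independent skew-symmetric matrix with i.i.d. $N(0,1/d)$ entries above the diagonal, and put $F=S+\frac12\beta\beta^\top$. The answer is
$$\phi(u)=(\ell,p)=(\beta^\top u,\ Fu),\qquad b=\mathbf 1\{\ell>0\},$$
and the check is
$$(2b-1)(2\bar b-1)\,(\bar u^\top p+u^\top\bar p)>0. \tag{3}$$
The check exploits the identity $F+F^\top=\beta\beta^\top$. This is an energy balance: along $\dot u=-Fu$, the energy $\|u\|^2$ decreases at rate $\ell^2$.

**The parity device.** Work over $\mathbb F_2$, with $\nu$ uniform on $\mathbb F_2^d$. Let $\beta$ be uniform subject to $\beta_1=1$, and let $F$ be an independent uniform $d\times d$ matrix. The answer is
$$\phi(u)=(b,p,p')=\big(\beta^\top u,\ Fu,\ (F^\top+\beta\beta^\top)u\big),$$
and the check is
$$\bar u^\top p+u^\top\bar p'=b\bar b. \tag{4}$$

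**Lemma 5.2.** Both constructions are devices. For every $k$, the parity device is $(k,2^{k+1-d})$-fair with $\kappa=2^{-d}$. If $d\ge16$, the linear device is $(k,k/\sqrt d)$-fair with $\kappa=0$.

### 5.2 The Evaluation Problem

Fix a device and a number $m$ of blocks. There is a single action. The states are the initial state $s_0$, an absorbing state $\bot$, the questions $(j,u)\in[m]\times U$, and the answers $(j,v)\in[m]\times V$. Define
$$f(s_0)=\frac{\gamma^2}2,\qquad f(j,u)=\frac\gamma2,\qquad f(j,v)=1-b(v),\qquad f(\bot)=0,$$
and let $\mathcal Q=\{\theta f:|\theta|\le1\}$. This is the unit ball of the RKHS with kernel $f(x)f(\bar x)$, and we may take $\rho=2$. Before seeing any data, the analyst knows that $J_P\in[-\gamma^2/2,\gamma^2/2]$.

The family $\mathcal I$ has one instance for each tuple of secrets $(\phi_1,\dots,\phi_m)$. All rewards are zero, and the transitions are:

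- $s_0\to(j,u)$, with $j$ uniform and $u\sim\nu$ conditioned on $b(\phi_j(u))=1$;
- $(j,u)\to(j,\phi_j(u))$;
- every other state moves to $\bot$.

The law $\mu$ is the equal mixture of four *types*: the state $s_0$, a question from $\mathrm{Unif}[m]\times\nu$, an answer distributed as the state two steps after $s_0$, and the state $\bot$. Every instance has $q_P=0\in\mathcal Q$. Its discounted visitation measure has density at most $8/(1-\gamma)$ with respect to $\mu$.

Call a transition *regular* if it goes from a question $(j,u)$ to an answer $(j,v)$ with zero reward. For such a transition,
$$\hat R(\theta f)=\theta\gamma\,\big(b(v)-\tfrac12\big). \tag{5}$$
Set $W(z,\bar z)=1$ exactly when both transitions are regular and their cards pass the check. By (5), regular transitions with residuals of opposite signs have opposite bits. Soundness therefore makes $W$ a witness for every $q\in\mathcal Q$. To form $\mathcal M$, pair the question records within each block in order of appearance.

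### 5.3 The Separation

**Theorem 5.3.** Build the problem above from a $(k,\eta)$-fair device, and put
$$\Delta=m\,\big(2\eta+4^k\kappa+2e^{-k/7}\big).$$

(a) For every $n$ and every instance in $\mathcal I$, the non-adaptively valid interval (2) satisfies, with probability at least $1-\delta$,
$$\hat J^+-\hat J^-\le C\,m^{1/4}\sqrt{\log(1/\delta)/n}.$$

(b) Let $n\le mk/8$. For every adaptively valid interval, there is an instance in $\mathcal I$ on whose i.i.d. data the interval contains all of $[-\gamma^2/2,\gamma^2/2]$ with probability at least $1-2\delta-\Delta$.

(c) The conclusion of (b) also holds for every i.i.d.-valid residual-based interval.

Call an interval *vacuous* if, on some instance, it contains this whole range with probability at least $0.7$.

**Corollary 5.4.** Each of the following is a problem with a one-dimensional $\mathcal Q$ and density ratios at most $8/(1-\gamma)$, on which the bound in (a) holds.

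1. *Linear.* With $m=1$ and $d\ge C$, every adaptively valid interval is vacuous for $n\le c\sqrt d$.
2. *Finite.* For any $m$ and $K\ge(2m)^C$, there is a problem with at most $K$ states on which every adaptively valid interval is vacuous for $n\le c\,m\log K$.
3. *Countable.* With $m=1$, there is a single problem on a countable state space on which every adaptively valid interval is vacuous for every $n$.

The same statements hold for i.i.d.-valid residual-based intervals.

*Proof.* It suffices to arrange $\Delta\le1/10$.

For 1, take the linear device with $k=\lfloor\sqrt d/40\rfloor\ge26$.

For 2, take the parity device with $k=\lfloor(\log_2K-2)/7\rfloor$ and $d=3k$. For large $C$ we have $k\ge7\log(70m)$, so $\Delta\le7me^{-k/7}\le1/10$. Since $m\le2^k$, the number of states is $2+m2^{3k}+m2^{6k+1}\le2^{7k+2}\le K$.

For 3, take the disjoint union over $d$ of the parity questions and answers, with $s_0$ and $\bot$ shared. Let the check fail across different dimensions. Each instance uses one dimension and sends all unused states to $\bot$ with zero reward. The proof of Theorem 5.3 applies unchanged. Given $n$, use the instances with $d=3k$ for a large $k\ge8n$. $\square$

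This is consistent with the root-$n$ guarantee of Feng et al., which needs a good weight function of bounded norm in an RKHS fixed in advance. Here the good weights depend on the secrets. Part (b) shows that, under Assumption 2.1, no other method gets around this. Part (a) shows that under independence one can.

### 5.4 The Worst-Case Price on Finite Spaces

The finite separation is as large as possible.

**Theorem 5.5.** For every problem with at most $K\ge2$ state-action pairs, and all $\mathcal Q$, $\mathcal I$ and $\varepsilon$,
$$n_{\rm ad}\le C\,n_{\rm iid}^2\,\log K\,\log(1/\delta). \tag{6}$$
Moreover, fix $\gamma$, $\delta$ and $\varepsilon<\gamma^2$. For all sufficiently large $n$ and all $K\ge n^C$,
$$\sup\{n_{\rm ad}\ :\ n_{\rm iid}\le n,\ |\mathcal X|\le K\}=\Theta(n^2\log K),$$
with constants depending only on $\varepsilon$ and $\delta$. The same holds with $n_{\rm na}$ in place of $n_{\rm iid}$.

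The interval achieving (6) runs the given i.i.d.-valid interval on random subsamples of the log. It needs no mixing condition and no knowledge of the logger.

## 6 Conclusion and Future Directions

Allowing arbitrary dependence can remove all the information that an i.i.d. log offers for certifying a policy's value. Independence supports tests on pairs of transitions, and an adaptive logger can imitate their outcome. On large finite spaces the worst-case loss is from $n$ to $n^2\log K$ samples, and on infinite spaces it is unbounded.

Our examples are constructed, and they do not show that typical problems pay this price. Which conservation laws in physical systems give useful witnesses? Does the separation persist, with a bounded density ratio, when the data are complete episodes and the logger chooses only actions? Are there problems that can be certified from triples of transitions but not from pairs?

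# Appendix

## A Proof of Lemma 5.2

### A.1 The Parity Device

Add the four equations (4) obtained from $b,\bar b\in\{0,1\}$. Each term on the left appears twice, so the left sides sum to $0$, while the right sides sum to $1$. This proves soundness. For true cards,
$$\bar u^\top Fu+u^\top(F^\top+\beta\beta^\top)\bar u=b\bar b.$$
Together with $\beta\ne0$, this proves completeness.

For fairness, condition on $t-1$ cards. Suppose $\beta$ and $\tilde\beta$ both give the observed bits $b_s$, $s<t$. The shift $\tilde F=F+\beta(\beta+\tilde\beta)^\top$ preserves the uniform law of $F$. For $s<t$,
$$\tilde Fu_s=Fu_s,\qquad(\tilde F^\top+\tilde\beta\tilde\beta^\top)u_s=F^\top u_s+(\beta+\tilde\beta)b_s+\tilde\beta b_s=(F^\top+\beta\beta^\top)u_s.$$
Hence $\beta$ and $\tilde\beta$ have the same likelihood. The posterior of $\beta$ is thus uniform on the affine space $\{\beta:\beta_1=1,\ \beta^\top u_s=b_s\text{ for }s<t\}$.

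It follows that $b_t$ is exactly fair unless $u_t$ lies in the span of $u_1,\dots,u_{t-1}$ and the first basis vector. That event has probability at most $2^{t-d}$. Define a fair sequence by following the true conditional laws until the event first occurs, and from then on answering with one of two fixed answers of opposite bits, chosen by a fair coin. The TV distance is at most $\sum_{t\le k}2^{t-d}\le2^{k+1-d}$. $\square$

### A.2 The Linear Device

The four left sides of (3) sum to zero, which proves soundness. For true cards, $\bar u^\top p+u^\top\bar p=u^\top(F+F^\top)\bar u=\ell\bar\ell$. The left side of (3) is then $|\ell\bar\ell|$, which is positive almost surely. Since $\ell$ is symmetric, completeness follows.

For fairness we may assume $k<\sqrt d$, so that $t+4\le d/2$ for all $t<k$. Condition on $u_1,\dots,u_t$, and let $\Pi$ be the projection onto their span. Put
$$\alpha=\Pi\beta,\qquad a=\|\alpha\|^2\sim\chi^2_t/d,\qquad\beta^\perp=(I-\Pi)\beta.$$
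Observing the first $t$ answers is equivalent to observing
$$\alpha,\qquad\Pi S\Pi,\qquad(I-\Pi)S\Pi+\tfrac12\beta^\perp\alpha^\top.$$
The law of $S$ is invariant under orthogonal conjugation. In a basis adapted to $\Pi$, the block $(I-\Pi)S\Pi$ therefore has i.i.d. $N(0,1/d)$ entries and is independent of $\Pi S\Pi$ and $\beta$. So the posterior of $\beta$ is Gaussian with covariance $(I-\Pi)/(d(1+a/4))$. By the law of total variance, its mean $\hat\beta$ satisfies
$$\mathbb E\big[\|\hat\beta\|^2\mid u_1,\dots,u_t,\alpha\big]=a+\frac{d-t}d\Big(1-\frac1{1+a/4}\Big)\le\frac54a.$$

Given the past and $u_{t+1}=u$, we thus have
$$\ell_{t+1}\sim N(\hat\beta^\top u,\sigma^2),\qquad\sigma^2=\frac{\|(I-\Pi)u\|^2}{d(1+a/4)}.$$
Define a fair sequence by drawing $\ell_{t+1}\sim N(0,\sigma^2)$ instead, and then drawing $p_{t+1}$ from its true conditional law. Step $t+1$ contributes $\mathbb E[(\hat\beta^\top u)^2/(2\sigma^2)]$ to the KL divergence of the true sequence from the fair one.

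Use Cauchy–Schwarz with $\mathbb E_u(\hat\beta^\top u)^4=3\|\hat\beta\|^4$ and $\mathbb E_u\|(I-\Pi)u\|^{-4}\le(d-t-4)^{-2}\le4/d^2$. The contribution is at most
$$\sqrt3\;\mathbb E\big[(1+a/4)\|\hat\beta\|^2\big]\le\frac{5\sqrt3}4\Big(\frac td+\frac{t(t+2)}{4d^2}\Big)\le\frac{3t}d.$$
The total divergence is at most $3k^2/(2d)$, and Pinsker's inequality gives TV distance at most $k/\sqrt d$. $\square$

## B Proof of Theorem 5.3

### B.1 Part (a)

On an instance in $\mathcal I$, every matched pair has $W=1$ almost surely. With $g=|\mathcal M|$, Eq. (5) gives
$$B(\theta f;\hat D_n)=(1+\theta^2\gamma^2/48)^g\ge\exp(g\theta^2\gamma^2/49).$$
Since $\theta f$ has value $\theta\gamma^2/2$, the length is at most $\min\{1,\,7\sqrt{\log(1/\delta)/g}\}$.

Split the log into $G=\lfloor n/h\rfloor$ groups of $h=\lceil64\sqrt m\rceil$ records. A group has fewer than $h/8$ question records with probability at most $e^{-h/32}\le e^{-2}$. Also, $l\ge8\sqrt m$ question records lie in distinct blocks with probability at most $e^{-l(l-1)/(2m)}\le e^{-28}$. So each group independently contains two question records from one block with probability at least $1/2$.

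The matching $\mathcal M$ has maximum size, so $g$ is at least the number of such groups. Hoeffding's inequality gives $\Pr(g<G/4)\le e^{-G/8}$. This proves the claim when $G\ge8\log(1/\delta)$. Otherwise the claimed bound exceeds one for large $C$. $\square$

### B.2 Part (b)

Draw the $m$ secrets independently from their prior, and let $\mathbb P_0$ be the resulting law of the i.i.d. log. We imitate $\mathbb P_0$ using adaptive data from kernels whose Q-function is $\theta f$.

**Step 1: Dealing the log from decks.** Draw the type and a uniform block for each record. Give block $j$ an infinite *deck* of cards $(u_t,\phi_j(u_t))$ with i.i.d. questions. First process the question and answer records in time order:

- A question record takes the next card $(u,v)$ of its block and logs $(j,u)\to(j,v)$.
- An answer record takes cards until one has bit $1$, and logs $(j,v)\to\bot$ for that card.

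Then process the $s_0$ records. Each takes cards until one has bit $1$, and logs $s_0\to(j,u)$. Records of type $\bot$ use no card. By rejection sampling, the log has law $\mathbb P_0$.

Let $T_j$ be the number of cards used in block $j$. The bits are i.i.d. and fair, and the waiting time $T$ for a $1$ satisfies $\mathbb E(4/3)^T=2$. Hence $\mathbb E(4/3)^{T_j}\le(1+1/m)^n$. For $n\le mk/8$,
$$\Pr(T_j>k)\le e^{k/8}(3/4)^k\le e^{-k/7}. \tag{7}$$

**Step 2: Fair decks.** Extend the fair sequence of Definition 5.1 to an infinite fair sequence. Replace the decks by independent copies of it, and call the resulting law $\mathbb P_1$. Coupling the first $k$ cards of each deck and using (7),
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le m(\eta+e^{-k/7}). \tag{8}$$
The bound (7) also holds for fair decks. After any stopping time, the pairs $(u_t,b_t)$ of a fair deck are i.i.d. and independent of the earlier cards. So under $\mathbb P_1$, the next states of the $s_0$ records are i.i.d. from $\mathrm{Unif}[m]\times\nu$, independently of all other records.

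**Step 3: A random kernel.** For each block $j$, grow an independent binary tree of depth $k$. Each node carries a history $w$ of cards, which is empty at the root. At an internal node, draw a fresh label $u_w\sim\nu$. For $i=0,1$, draw $v_w^i$ from the fair sequence's law of the next answer given the history $w$, the question $u_w$ and the bit $i$. The $i$-th child carries $w$ followed by $(u_w,v_w^i)$.

A walk down this tree by fair coins produces the first $k$ cards of a fair deck. The labels are i.i.d., so they are distinct within every tree except with probability $m4^k\kappa$. When they are distinct, define a kernel $P_\theta$ as follows:

- From $s_0$, give reward zero and move to a question drawn from $\mathrm{Unif}[m]\times\nu$.
- From a tree label $(j,u_w)$, give reward zero and move to $(j,v_w^0)$ or $(j,v_w^1)$ with equal probability.
- From every other state $x$, give reward $\theta f(x)$ and move to $\bot$.

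If labels collide, omit the second rule. In either case, $\theta f$ satisfies the Bellman equation at every state. Thus $q_{P_\theta}=\theta f$ and $J_{P_\theta}=\theta\gamma^2/2$.

**Step 4: The logger.** The logger keeps a pointer in each tree, starting at the root. At each time it draws a type and a block, and acts as follows:

- For type $s_0$ or $\bot$, it queries that state.
- For a question, it queries the label at the pointer, then moves the pointer according to the observed bit.
- For an answer, it moves the pointer by private fair coins until a $1$ occurs, then queries the answer on that last edge.

If labels collide, or if it needs to move beyond a leaf, it queries $\bot$ from then on.

Fix the trees. Every outcome is a fresh draw from $P_\theta$ at the queried state, so Assumption 2.1 holds. Now average over the trees, and call the law of the log $\mathbb P_2$. All logged rewards are zero, so $\mathbb P_2$ does not depend on $\theta$.

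The pointers move by fair coins. Hence this log can be coupled to equal the log of Step 2, unless labels collide or some deck uses more than $k$ cards. Together with (7) and (8), this gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_2)\le m(\eta+4^k\kappa+2e^{-k/7})\le\Delta.$$

**Step 5: Conclusion.** Apply adaptive validity to $P_1$ and $P_{-1}$, and average over the trees. Under $\mathbb P_2$, the interval contains both $\gamma^2/2$ and $-\gamma^2/2$ with probability at least $1-2\delta$. Under $\mathbb P_0$ this probability is at least $1-2\delta-\Delta$. Since $\mathbb P_0$ is an average over instances, some instance attains this bound. $\square$

### B.3 Part (c)

Fix two answers $v^0,v^1$ with opposite bits. Let $P'_\theta$ be the kernel of Step 3, except that every question $(j,u)$ gives reward zero and moves to $(j,v^0)$ or $(j,v^1)$ with equal probability. Its Q-function is again $\theta f$. Draw the secrets from their prior, keep the corresponding law $\mu$, and sample i.i.d. from $\mu\times P'_\theta$.

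Under this law and under $\mathbb P_0$, what a residual-based interval sees is the same function of three things: the types, the states of the answer records, and the triples $(j,u,b)$ of the question records. Generate these by dealing the answer records first. Under $\mathbb P_0$, the question records then take further cards. Under the new law, they take fresh pairs from $\nu\times\mathrm{Bernoulli}(1/2)$.

With fair decks the two procedures have the same law. Applying the coupling of (8) to each, the two original laws of these observations differ by at most $2m(\eta+e^{-k/7})\le\Delta$. The new law does not depend on $\theta$, so Step 5 applies with i.i.d. validity. $\square$

## C Proof of Theorem 5.5

**Lemma C.1.** Let $z_1,\dots,z_L$ satisfy Assumption 2.1, with $|\mathcal X|\le K$ and $L\ge2n$. An ordered sample of $n$ records, drawn uniformly without replacement, is within TV distance
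$$n\sqrt{\frac{\log K}L}+\frac{n^2}{2L}$$
of a mixture of laws of the form $(\mu\times P)^n$.

*Proof.* Fix a set $A$ of $n$ indices. Let $D(A)$ be the KL divergence of the law of $(x_A,y_A)$ from the law of $(x_A,\tilde y_A)$, where each $\tilde y_i$ is drawn afresh from $P(\cdot\mid x_i)$. Apply the chain rule in time order. By convexity, enlarging the conditioning to the whole past only increases each term, so
$$D(A)\le\sum_{i\in A}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_i\mid x_A,z_{<i})\,\|\,P(\cdot\mid x_i)\big)=\sum_{i\in A}I(y_i;x_{A\setminus\{i\}}\mid z_{<i},x_i).$$
The equality uses Assumption 2.1. For any fixed set $T$ of $n-1$ indices, the chain rule for mutual information gives
$$\sum_{i\notin T}I(y_i;x_T\mid z_{<i},x_i)\le H(x_T)\le(n-1)\log K.$$
Averaging over a uniform $A$,
$$\mathbb E\,D(A)\le\frac{n(n-1)\log K}{L-n+1}\le\frac{2n^2\log K}L.$$
By the inequalities of Pinsker and Jensen, redrawing the outcomes changes the law of the subsample by at most $n\sqrt{\log K/L}$. Sampling the indices with replacement changes it by at most a further $n^2/(2L)$. After both changes, and given the log, the subsample is i.i.d. from $\hat\mu\times P$, where $\hat\mu$ is the empirical law of $x_1,\dots,x_L$. $\square$

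**Upper bound.** Take an i.i.d.-valid interval achieving $n=n_{\rm iid}$, and replace any empty output by $\{0\}$. Split the log into $G=\lceil50\log(1/\delta)\rceil$ consecutive segments of length $L=\lceil2000\,n^2\log K\rceil$. Run the interval on an independently drawn subsample of each segment.

Call an output *short* if its length is at most $\varepsilon$, and let $l$ be the number of short outputs. If $l\le3G/4$, report $\mathbb R$. Otherwise report the interval from the $\lceil l/2\rceil$-th smallest lower endpoint to the $\lceil l/2\rceil$-th smallest upper endpoint of the short outputs. Its length is at most $\varepsilon$.

Given the earlier segments, each segment satisfies Assumption 2.1. By Lemma C.1, its output misses $J_P$ with conditional probability at most $\delta+0.05\le0.15$. By the Azuma–Hoeffding inequality, fewer than $G/4$ outputs miss, except with probability $e^{-G/50}\le\delta$. On that event, if $l>3G/4$, more than two thirds of the short outputs contain $J_P$, and so does the reported interval. The procedure is therefore adaptively valid.

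On i.i.d. data from an instance in $\mathcal I$, the subsamples are independent and exactly i.i.d. Each output is short with probability at least $0.9$, so Hoeffding's inequality gives $l>3G/4$ with probability at least $1-\delta$. This proves (6).

**Lower bound.** Take $m=\lfloor(c\,n\varepsilon^2/\log(1/\delta))^2\rfloor$, which lies in $[1,n^2]$ for large $n$. For small $c$, Theorem 5.3(a) gives $n_{\rm iid}\le n_{\rm na}\le n$. If $K\ge n^C$ with $C$ large, the finite case of Corollary 5.4 applies. At every sample size up to a constant times $m\log K$, every adaptively valid interval then has length at least $\gamma^2>\varepsilon$ with probability at least $0.7$ on some instance. Hence $n_{\rm ad}=\Omega(m\log K)=\Omega(n^2\log K)$. $\square$
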